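\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\logit}{\operatorname{logit}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Tail Probabilities for Normalised Residuals and a Characterisation of the Anderson-Darling Weight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regional diagnostics for extreme value regression compare goodness-of-fit statistics over many regions and many candidate models, so very small p-values matter. A limiting null distribution serves all sample sizes at once, but it can be trusted only part of the way into the tail. We ask how far, and for which statistics it reaches furthest. For the recently introduced \textit{mean square of normalised residuals}, and for the Anderson-Darling statistic, we find the asymptotic null tail probability, with a relative error bound that holds uniformly however far out the threshold lies. For both statistics, the limiting distribution has vanishing relative error at threshold $x$ and sample size $n$ if and only if $x=o(n)$. The usual range for quadratic statistics is $x=o(n^{1/3})$. We then prove that this property characterises the Anderson-Darling statistic: no other continuous positive weight in the Cram\'er-von Mises family has it. The proof rests on a rigidity theorem for a nonlinear boundary value problem, which we obtain by continuing its solutions into the complex plane.
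\end{abstract}

\section{Introduction}
The fit of an extreme value regression model can be checked by splitting the covariate domain into regions and testing whether the model's exceedance probabilities are uniform in each. Mackay, Richards and Jonathan (2026) developed diagnostics of this kind, with the aim that their sampling properties should depend as little as possible on the regional sample size. Their applications involve hundreds of regions and thousands of candidate models, and a region may hold only about ten observations. When so many statistics are inspected, the values of interest lie far into the tail of the null distribution.

One of their summaries is the mean square, $\cA_n^2$, of the normalised residuals. They showed that it has the same limiting null distribution as the Anderson-Darling (AD) statistic, $A_n^2$, and found by simulation that the two distributions are close at moderate sample sizes. They also considered other members of the Cram\'er-von Mises (CvM) family, and a mean absolute deviation of exponential order statistics (EMAD). Weak convergence says nothing about the relative error in a small p-value. This raises a question: for which of these summaries can a single reference distribution be used far into the tail, and how far?

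We give two answers. The first is an asymptotic formula for the whole upper tail of $\cA_n^2$ and of $A_n^2$. It shows that the limiting distribution gives asymptotically correct p-values until these become exponentially small in $n$, and it gives the correction factors beyond that point. The second is a converse: within the CvM family, this accuracy forces the AD weight. That weight is usually motivated by standardising the variance of the empirical process, so it is notable that a requirement on small p-values singles it out as well.

Section~\ref{sec:existing} defines the statistics and reviews earlier tail approximations. Section~\ref{sec:tail} treats $\cA_n^2$ and $A_n^2$, and Section~\ref{sec:other} gives the characterisation. An example is given in Section~\ref{sec:example}, and Section~\ref{sec:conclusion} concludes. Proofs are collected in Appendix~\ref{app}.

\section{Existing results}\label{sec:existing}
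\subsection{Goodness-of-fit statistics}
All probabilities are computed under the null hypothesis, for a hold-out sample. The ordered exceedance probabilities $Q_{(1)}\le\cdots\le Q_{(n)}$ are then the order statistics of independent $\mathrm U(0,1)$ variables. Let $\mathbb F_n$ be their empirical distribution function, and put $q_k=(k-\frac12)/n$. The CvM family and its weak limit are
\begin{equation*}
T_n^2=n\int_0^1\psi(u)(\mathbb F_n(u)-u)^2\dd u,\qquad T^2=\int_0^1\psi(u)B(u)^2\dd u,
\end{equation*}
where $B$ is a Brownian bridge. We call $\psi$ a \textit{weight} if it is continuous and positive on $(0,1)$ and $\int_0^1u(1-u)\psi(u)\dd u<\infty$. The last condition says that $\E[T^2]$ is finite. The weights $1$ and $1/u$ give the CvM and right-tail-weighted Anderson-Darling (ADR) statistics. The weight $1/(u(1-u))$ gives the statistic of Anderson and Darling (1952),
\begin{equation}\label{eq:AD}
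A_n^2=-n-2\sum_{k=1}^n\left[q_k\log Q_{(k)}+(1-q_k)\log(1-Q_{(k)})\right],
\end{equation}
whose limit we denote by $A^2$. Let $F_{\beta_k}$ and $\Phi$ be the $\mathrm{Beta}(k,n-k+1)$ and standard normal distribution functions. The normalised residuals and their mean square are
\begin{equation*}
\nu_k=\Phi^{-1}\left(F_{\beta_k}(Q_{(k)})\right),\qquad \cA_n^2=\frac1n\sum_{k=1}^n\nu_k^2.
\end{equation*}

\subsection{Tail approximations}
The limit $A^2$ is a sum of independent $\chi_1^2$ variables with coefficients $1/(j(j+1))$, $j\ge1$. The theorem of Zolotarev (1961) on such sums gives
\begin{equation}\label{eq:zol}
\Pr(A^2>x)\sim\sqrt{3/(\pi x)}\;e^{-x},\qquad x\to\infty.
\end{equation}
For finite $n$, the distribution of $A_n^2$ is usually obtained by simulation, or from curves fitted to simulations (Lewis, 1961; Marsaglia and Marsaglia, 2004; Grace and Wood, 2012).

On the logarithmic scale, Groeneboom and Shorack (1981) treated thresholds of order $n$; see also Nikitin (1995). It is also known that $\log\Pr(A_n^2>x)\sim-x$ when $x\to\infty$ and $x=o(n)$ (Inglot and Ledwina, 1993; see Lemma~5 of \'Cmiel et al., 2019). Such results leave an undetermined factor $e^{o(x)}$ in the p-value. Relative error is the subject of Cram\'er-type theorems. For quadratic forms in finite-dimensional sample means, Fang et al. (2021) obtain vanishing relative error for $x=o(n^{1/3})$, in our scaling, and show that this range cannot be enlarged in general. We know of no earlier tail result for $\cA_n^2$.

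\section{Tail probabilities for normalised residuals}\label{sec:tail}
\subsection{Outline}
We first compare $\cA_n^2$ with $A_n^2$ for arbitrary data, and then give the tails of both. For $t\in(0,1)$ and $\theta\in\RR$, define
\begin{align*}
K_t(\theta)&=\log(1-t+te^\theta)-t\theta, &
\kappa(\theta)&=2\int_0^1K_t(\theta)\dd t=\theta\coth(\theta/2)-2,\\
d_t(\theta)&=\log\frac{2t(1-t)\sinh^2(\theta/2)}{K_t(\theta)}, &
\delta(\theta)&=\int_0^1d_t(\theta)\dd t.
\end{align*}
All four functions are continuous in $\theta$ when given the value zero at $\theta=0$. The parameter $\theta$ describes a model in which all exceedance odds are wrong by the same factor $e^\theta$.

\subsection{Relation to the Anderson-Darling statistic}
\begin{proposition}\label{prop:compare}
Let $\eta_k=\logit Q_{(k)}-\logit q_k$. There is an absolute constant $C$ such that, for every $n$ and every sample in $(0,1)^n$,
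\begin{equation*}
\left|\cA_n^2-A_n^2-\frac1n\sum_{k=1}^nd_{q_k}(\eta_k)\right|\le\frac C{\sqrt n}.
\end{equation*}
\end{proposition}

The term $d_{q_k}$ is the correction that appears in the modified signed root approximation of Barndorff-Nielsen (1986). Related bounds for beta and binomial tails were given by Carter and Pollard (2004) and Zubkov and Serov (2013). We need an additive error for $\nu_k^2$ that is uniform over all data and includes the extreme ranks, and we derive it in Appendix~\ref{app:compare}.

\subsection{Asymptotic tail probabilities}
\begin{theorem}[Uniform tail formula]\label{thm:tail}
There is an $n_0$ such that, for all $n\ge n_0$ and all $\theta>0$ with $x=n\kappa(\theta)\ge1$, both $\Pr(A_n^2>x)$ and $\Pr(\cA_n^2>x+\delta(\theta))$ are equal to
\begin{equation}\label{eq:tail}
\sqrt{\frac2{\pi n}}\;\frac{e^{-x}}{\kappa'(\theta)}\left[1+O\left(\frac1x+\frac1{\sqrt n}\right)\right].
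\end{equation}
The implied constant is absolute.
\end{theorem}

There is no upper restriction on $x$. To compare \eqref{eq:tail} with the limiting distribution, put $R(\theta)=\sqrt{2\kappa(\theta)/3}\,/\kappa'(\theta)$, with $R(0)=1$.

\begin{corollary}\label{cor}
Let $x_n\ge0$ and $x_n/n\to\kappa(\theta)$, where $\theta\in[0,\infty]$. Then
\begin{equation*}
\frac{\Pr(A_n^2>x_n)}{\Pr(A^2>x_n)}\to R(\theta),\qquad
\frac{\Pr(\cA_n^2>x_n)}{\Pr(A^2>x_n)}\to R(\theta)e^{\delta(\theta)}.
\end{equation*}
For $0<\theta<\infty$ we have $1<R(\theta)<R(\theta)e^{\delta(\theta)}$, and both limits are infinite for $\theta=\infty$. In particular, each ratio tends to one if and only if $x_n=o(n)$.
\end{corollary}

The proofs are in Appendices~\ref{app:tail} and~\ref{app:cor}. The idea is that multiplying the null distribution by $\exp(A_n^2)$ makes it invariant under shifts of the log-odds, with independent exponential spacings. The resulting measure is the equilibrium law of the one-dimensional self-gravitating gas studied by Rybicki (1971). The same invariance underlies the inequality of Onofri (1982), whose axially symmetric case already accounts for the exponent $-x$. The content of Theorem~\ref{thm:tail} lies in the prefactor, the shift $\delta$ and the uniformity.

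\section{Other summary statistics}\label{sec:other}
\subsection{Cram\'er-von Mises family}
\begin{theorem}[Characterisation of the AD weight]\label{thm:char}
For a weight $\psi$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\Pr(T_n^2>x_n)/\Pr(T^2>x_n)\to1$ for every sequence $0\le x_n=o(n)$.
\item[(ii)] $\log\Pr(T_n^2>an)/\log\Pr(T^2>an)\to1$ for every sufficiently small $a>0$.
\item[(iii)] $\psi(u)=c/(u(1-u))$ for some $c>0$.
\end{enumerate}
\end{theorem}

In particular, (i) fails for the CvM and ADR statistics. No symmetry or differentiability of $\psi$ is assumed.

To see what must be proved, scale $\psi$ so that the kernel $\min(u,v)-uv$ has largest eigenvalue one on $L^2(\psi\dd u)$, and call such a weight \textit{normalised}. Under (ii), the distribution function $G$ that most easily produces a small deviation satisfies
\begin{equation}\label{eq:bvp}
G'=e^\phi,\qquad \phi'=-\psi\,(G-u)\quad\text{on }(0,1),\qquad G(0)=0,\quad G(1)=1.
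\end{equation}
The equation is the same whatever the size of the deviation, so it has a continuum of solutions. By a \textit{solution} we mean a function $\phi$, continuous on $[0,1]$, for which $G(u)=\int_0^ue^\phi$ satisfies \eqref{eq:bvp}.

\begin{theorem}[Rigidity]\label{thm:rigid}
Let $\psi$ be a normalised weight. If $\phi=0$ is a uniform limit of non-zero solutions of \eqref{eq:bvp}, then $\psi(u)=2/(u(1-u))$.
\end{theorem}

Theorems~\ref{thm:char} and~\ref{thm:rigid} are proved in Appendices~\ref{app:char} and~\ref{app:rigid}. For complex $\phi(0)$, the function $G$ traces a convex arc from $0$ to $1$. Convexity allows the solutions to be continued to a whole half-plane of initial slopes, and they are then identified from their boundary values. Recovering a function from the boundary values of its argument is a familiar device in linear inverse spectral theory (see, e.g., Gesztesy and Simon, 1996).

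\subsection{MAD of exponential order statistics}
Let $Z_{(k)}=-\log Q_{(k)}$. The EMAD statistic is $S_n=n^{-1/2}\sum_k|Z_{(k)}-\E[Z_{(k)}]|$, with limit $S=\int_0^1|B(u)|u^{-1}\dd u$ (Mackay et al., 2026). Here the failure is easy to see. Since $S_n\ge n^{-1/2}\sum_k(Z_{(k)}-1)$, Cram\'er's theorem gives, for $r>0$,
\begin{equation*}
\liminf_{n\to\infty}n^{-1}\log\Pr(S_n>r\sqrt n)\ge\log(1+r)-r>-r^2/2.
\end{equation*}
On the other hand, $S$ is the supremum over $|g|\le1$ of the Gaussian variables $\int_0^1g(u)B(u)u^{-1}\dd u$. Their variance is largest for $g=1$, where it equals one. Gaussian concentration therefore gives $\log\Pr(S>r\sqrt n)\le-nr^2/2+O(\sqrt n)$. So the analogue of (ii) fails for $S_n^2$, and the diagonal argument in Appendix~\ref{app:char} shows that the analogue of (i) fails too.

\section{Example: screening many regions}\label{sec:example}
Suppose there are $N$ independent regions, each with $n$ observations, and that a region is flagged when its p-value from the distribution of $A^2$ is below $\alpha/N$. Let $N,n\to\infty$ with $(\log N)/n\to a=\kappa(\theta)$. By \eqref{eq:zol}, the critical value is asymptotic to $\log N$. By Corollary~\ref{cor}, the probability of at least one false flag tends to
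\begin{equation*}
1-\exp\{-\alpha R(\theta)\}\quad\text{for }A_n^2,\qquad
1-\exp\{-\alpha R(\theta)e^{\delta(\theta)}\}\quad\text{for }\cA_n^2.
\end{equation*}
The nominal value $1-e^{-\alpha}$ is thus attained exactly when $\log N=o(n)$. Taylor expansion gives
\begin{equation*}
R(\theta)=1+\tfrac3{20}a+O(a^2),\qquad R(\theta)e^{\delta(\theta)}=1+\tfrac{137}{180}a+O(a^2).
\end{equation*}
Both procedures become anti-conservative when $a>0$, and for small $a$ the excess is about five times larger for $\cA_n^2$.

\section{Conclusions}\label{sec:conclusion}
The null tails of $\cA_n^2$, $A_n^2$ and their common limit agree throughout the range $x=o(n)$. At thresholds of order $n$ they separate, but only by explicit constant factors. No other weight in the CvM family is accurate over the same range, and neither is the EMAD. The extra emphasis that the ADR and EMAD statistics place on the upper tail therefore has a cost, since their very small p-values require calibration that depends on the sample size.

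We have not evaluated the constants in Theorem~\ref{thm:tail}, or determined the exact range of accuracy for each of the other weights. Our results also assume a hold-out sample, and do not cover statistics computed from the data used to fit the model.

\appendix
\section{Proofs}\label{app}
\subsection{Preliminaries for results in Section~\ref{sec:tail}}
In Appendices A.1--A.4, constants are absolute unless a dependence is indicated. Let $L(y)=1/(1+e^{-y})$, $L_s=L(\cdot+s)$, $l_k=\logit q_k$ and $\sigma_k=n/(k(n-k))$. For an ordered vector $y\in\RR^n$, let $F_y$ be its empirical distribution function. Write $A(y)$ and $\cA(y)$ for the values of $A_n^2$ and $\cA_n^2$ when $Q_{(k)}=L(y_k)$. With norms taken on $\RR$,
\begin{align}
A(y)&=n\|F_y-L\|_2^2\label{eq:A1}\\
&=A(l)+2\sum_{k=1}^nK_{q_k}(y_k-l_k)\label{eq:A2}\\
&=-n-\sum_{k=1}^n\log L'(y_k)-\sum_{k=1}^{n-1}\frac{y_{k+1}-y_k}{\sigma_k}.\label{eq:A3}
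\end{align}
Here \eqref{eq:A1} is the substitution $u=L(y)$, and the other two forms are rearrangements of \eqref{eq:AD}. Since $|F_l-L|\le\min\{1/(2n),L,1-L\}$,
\begin{equation}\label{eq:grid}
A(l)\le\|F_l-L\|_1=O(n^{-1}\log(2n)).
\end{equation}
Direct integration gives $\|L_s-L\|_2^2=\kappa(s)$ and $\|L'\|_2^2=1/6$. The function $\kappa$ is even and convex. From its explicit form, for $\theta>0$,
\begin{equation}\label{eq:kappa}
\kappa(\theta)\asymp\min(\theta^2,\theta),\qquad\kappa'(\theta)\asymp\min(\theta,1),\qquad0\le\kappa\kappa''/(\kappa')^2\le C.
\end{equation}

\begin{lemma}\label{lem:d}
(a) $|d_t'(\theta)|\le C$ for all $t$ and $\theta$, and $\delta$ is even and Lipschitz.

(b) $n^{-1}\sum_kd_{q_k}(\theta)=\delta(\theta)+O(n^{-1}\log(2n))$, uniformly in $\theta$.

(c) $\delta(\theta)>0$ and $R(\theta)>1$ for $\theta>0$.
\end{lemma}
\begin{proof}
(a) As $d_t(-\theta)=d_{1-t}(\theta)$, we may take $\theta>0$. We have $d_t'=\coth(\theta/2)-K_t'/K_t$. The ratio $K_t/K_t'$ is the mean of $\theta-s$ under the density proportional to $K_t''(s)$ on $(0,\theta)$. Since $|(\log K_t'')'|\le1$, this mean lies between those for the densities proportional to $e^{s}$ and $e^{-s}$. Hence
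\begin{equation*}
\frac{1-e^{-\theta}}{e^{-\theta}-1+\theta}\le\frac{K_t'(\theta)}{K_t(\theta)}\le\frac{e^\theta-1}{e^\theta-1-\theta}.
\end{equation*}
Both bounds, and also $\coth(\theta/2)$, equal $2/\theta+O(1)$ on $(0,\infty)$.

(b) For $\theta\ne0$, the function $t\mapsto K_t(\theta)$ is concave and positive, and vanishes at $0$ and $1$. So $-1/(1-t)\le\partial_t\log K_t\le1/t$, and $|\partial_td_t|\le2/(t(1-t))$. The error in the Riemann sum is therefore at most $2\sum_k\int_{(k-1)/n}^{k/n}|\logit t-l_k|\dd t=2\|F_l-L\|_1$.

(c) We have $\int_0^1K_t''(\theta)/(t(1-t))\dd t=1$, so $\int_0^1K_t(\theta)/(t(1-t))\dd t=\theta^2/2$. Jensen's inequality gives $\delta(\theta)\ge2\log\{\sinh(\theta/2)/(\theta/2)\}>0$. Also, $\kappa'(\theta)=2\langle L_\theta-L,L_\theta'\rangle<\sqrt{2\kappa(\theta)/3}$ by the Cauchy-Schwarz inequality, which is strict because the two functions are symmetric about different points.
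\end{proof}

\subsection{Proof of Proposition~\ref{prop:compare}}\label{app:compare}
\begin{proof}
Fix $k$, and write $q=q_k$, $u=Q_{(k)}$, $\eta=\eta_k$, $\nu=\nu_k$ and $\varepsilon=(nq(1-q))^{-1/2}\le2$. We show that, for all $u\in(0,1)$,
\begin{equation}\label{eq:nu}
\nu^2=2nK_q(\eta)+d_q(\eta)+O(\varepsilon).
\end{equation}
The average of $\varepsilon$ over $k$ is $O(n^{-1/2})$, so the result then follows from \eqref{eq:A2} and \eqref{eq:grid}.

Put $r=\operatorname{sgn}(\eta)\sqrt{2nK_q(\eta)}$ and
\begin{equation*}
w=\frac{\sqrt n\,(u-q)}{\sqrt{u(1-u)}}=\frac2\varepsilon\sinh(\eta/2),
\end{equation*}
so that $d_q(\eta)=2\log(w/r)$. The beta density of $u$ is proportional to $e^{-r^2/2}/\sqrt{u(1-u)}$, and $\mathrm du/\mathrm dr=u(1-u)r/(n(u-q))$. Hence the density of $r$ is proportional to $e^{-V(r)}$, where $2V(r)=r^2+d_q(\eta)$.

We have $V'(r)-r=d_q'(\eta)\,r/(2nK_q'(\eta))$. The bound $|(\log K_q'')'|\le1$ gives $n|K_q'(\eta)|\ge\varepsilon^{-2}(1-e^{-|\eta|})$, and also $|r|\le C|\eta|/\varepsilon$ for $|\eta|\le1$. With Lemma~\ref{lem:d}(a), this yields
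\begin{equation}\label{eq:V}
|V'(r)-r|\le C\varepsilon(1+|r|).
\end{equation}
Since $w$ increases with $r$, we also have $V'(r)\ge r-1/r$ for $r>0$. Together with \eqref{eq:V}, this gives $V'(r)\ge r-C$ for $r\ge0$.

By symmetry, we may assume $r\ge0$. Consider the Mills ratios
\begin{equation*}
\mu_V(r)=\int_0^\infty e^{V(r)-V(r+t)}\dd t,\qquad\mu(r)=\int_0^\infty e^{-rt-t^2/2}\dd t.
\end{equation*}
The two exponents differ by at most $C\varepsilon t(1+r+t)$, and both are at most $-rt-t^2/2+Ct$. So $|\mu_V(r)-\mu(r)|\le C\varepsilon/(1+r)$. By \eqref{eq:V}, both ratios are at least $c/(1+r)$. Thus $\mu_V(r)=e^{O(\varepsilon)}\mu(r)$. Taking $r=0$ here and in the mirror-image statement shows that $e^{-V}$ has integral $e^{O(\varepsilon)}\sqrt{\pi/2}$ over each half-line. Equating the upper tail probabilities of $\nu$ and $r$ now gives
\begin{equation}\label{eq:mills}
\mu(\nu)e^{-\nu^2/2}=e^{O(\varepsilon)}\mu(r)e^{-V(r)}.
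\end{equation}

Let $H=-\log(1-\Phi)$, so that $H'=1/\mu$. As a function of $r$, $H(\nu)$ has derivative $1/\mu_V(r)$ and takes the value $e^{O(\varepsilon)}\log2$ at zero. Hence $H(\nu)=e^{O(\varepsilon)}H(r)$. The derivative of $\log H'$ with respect to $\log H$ is $HH''/(H')^2$. This is bounded on $\RR$, being continuous with limits $1$ at $-\infty$ and $1/2$ at $+\infty$. So $\mu(\nu)=e^{O(\varepsilon)}\mu(r)$, and \eqref{eq:mills} gives \eqref{eq:nu}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tail}}\label{app:tail}
Let $E_1,\dots,E_{n-1}$ be independent $\mathrm{Exp}(1)$ variables, and let $Y$ be an ordered vector with spacings $Y_{k+1}-Y_k=\sigma_kE_k$. Put $J(s)=A(Y+s)$, where $s$ is added to every coordinate. By \eqref{eq:A3}, $J$ is strictly convex and tends to infinity with $|s|$. We locate $Y$ so that the minimum is at $s=0$, and write
\begin{equation*}
M=J(0),\qquad X=\|F_Y-L\|_1.
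\end{equation*}
Note that $M/n\le X$, by \eqref{eq:A1}.

The ordered log-odds have null density $n!\prod_kL'(y_k)$. By \eqref{eq:A3}, this equals $n!\,e^{-n}e^{-A(y)}\prod_ke^{-(y_{k+1}-y_k)/\sigma_k}$. Integrating over location and spacings shows that the null probability of a set $\mathcal E$ of ordered vectors is
\begin{equation}\label{eq:rep}
c_n\,\E\int_{\{s:\,Y+s\in\mathcal E\}}e^{-J(s)}\dd s,\qquad c_n=\frac{n^{n+1}e^{-n}}{n!}=\sqrt{\frac n{2\pi}}\,[1+O(1/n)].
\end{equation}

\begin{lemma}\label{lem:orbit}
Let $\ell(v)$ be the length of the interval $\{s:J(s)\le v\}$. Then

(a) $\ell(v)\le C(\sqrt{v/n}+v/n)$ for $v\ge0$;

(b) $|J'(s)-n\kappa'(s)|\le C\sqrt{nM}\,|\kappa'(s)|$;

(c) $|J(s)-n\kappa(s)|\le M+2nX\min(1,|s|)$.
\end{lemma}
\begin{proof}
We have $J(s)=n\|F_Y-L_s\|_2^2$. The triangle inequality gives $n\kappa(\ell(v))\le4v$, and (a) follows from \eqref{eq:kappa}. Expanding the square gives
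\begin{equation*}
J(s)=M+n\kappa(s)-2n\langle F_Y-L,L_s-L\rangle,
\end{equation*}
which implies (c). Since $J'(0)=0$, we get $J'(s)-n\kappa'(s)=-2n\langle F_Y-L,L_s'-L'\rangle$. Part (b) follows because $\|L_s'-L'\|_2\le C\min(1,|s|)\le C|\kappa'(s)|$.
\end{proof}

\begin{lemma}\label{lem:moments}
For fixed $p\ge1$ and $b>0$, as $n\to\infty$, we have $\E[M^p]=O_p(1)$, $\E[X^p]=O_p(n^{-p/2})$ and $\E[e^{bX}]=O_b(1)$. The subscripts indicate dependence of the constants.
\end{lemma}
\begin{proof}
Let $k_0=\lceil n/2\rceil$, let $Y^0$ be the translate of $Y$ with $Y^0_{k_0}=l_{k_0}$, and put $\zeta_k=Y_k^0-l_k$. We have $l_{j+1}-l_j=\sigma_j+O(\sigma_j^2)$, and $\sigma_j\le2/j$ for $j<k_0$. So, for $k<k_0$,
\begin{equation*}
\zeta_k=-\sum_{j=k}^{k_0-1}\sigma_j(E_j-1)+O(1/k),\qquad\sum_{j=k}^{k_0-1}\sigma_j^2\le\frac8k.
\end{equation*}
The Marcinkiewicz-Zygmund inequality gives $\E|\zeta_k|^p\le C_pk^{-p/2}$. Also $\E[e^{b\zeta_k}]\le C_b$, because $\E[e^{-t(E_j-1)}]\le e^{t^2/2}$ for $t\ge0$. Now
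\begin{equation*}
K_q(\zeta)\le q(e^\zeta-1-\zeta)\le q\zeta^2(1+e^\zeta),
\end{equation*}
so $K_{q_k}(\zeta_k)$ has $L^p$ norm at most $C_p/n$. The ranks $k>k_0$ are handled symmetrically. By \eqref{eq:A2}, $M_0=A(Y^0)$ has bounded moments, and hence so does $M\le M_0$.

By \eqref{eq:grid}, $X_0=\|F_{Y^0}-L\|_1$ is at most $n^{-1}\sum_k|\zeta_k|+O(n^{-1/2})$. It therefore has $L^p$ norm at most $C_pn^{-1/2}$. Moreover,
\begin{equation*}
X_0\le C+\frac1n\sum_k|Y_k-Y_{k_0}|\le C+\frac2n\sum_jE_j,
\end{equation*}
so $\E[e^{bX_0}]\le C_b$ for large $n$. Finally, the shift between $Y$ and $Y^0$ is at most $\ell(M_0)$. Thus $X\le X_0+C(\sqrt{M_0/n}+M_0/n)$. Since $M_0/n\le X_0$, both claims about $X$ follow.
\end{proof}

\begin{lemma}\label{lem:main}
Fix $C_1$, and let $\Delta$ be a random variable with $|\Delta|\le C_1(X+\sqrt{(M+1)/n})$. For large $n$ and $x=n\kappa(\theta)\ge1$, the quantity $c_n\E\int_{\{J>x+\Delta\}}e^{-J(s)}\dd s$ is given by \eqref{eq:tail}, with constants depending only on $C_1$.
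\end{lemma}
\begin{proof}
The quantity is $c_ne^{-x}\E[e^{-\Delta}W]$, where $W=\int_{\{J>x+\Delta\}}e^{x+\Delta-J(s)}\dd s$. Put $m=\min(x,n)$, so that $n\kappa'(\theta)\asymp\sqrt{nm}$. Let $\Omega$ be the event $\{M+|\Delta|\le c_0m\}$, for a small constant $c_0\le1/2$.

On $\Omega$, Lemma~\ref{lem:orbit}(b) shows that $J'(s)/(n\kappa'(s))$ is $1+O(\sqrt{M/n})$ and lies in $[1/2,3/2]$. By integration, the same holds for $(J(s)-M)/(n\kappa(s))$. For $t\ge0$, let $s_\pm(t)$ be the two roots of $J(s)=x+\Delta+t$. Then $\kappa(s_\pm)/\kappa(\theta)$ is at least $1/3$ and equals
\begin{equation*}
1+O\left(\sqrt{M/n}+(M+|\Delta|+t)/x\right).
\end{equation*}
By the last part of \eqref{eq:kappa}, $\kappa'(\theta)/|\kappa'(s_\pm)|$ has the same expansion. Hence, on $\Omega$,
\begin{equation*}
W=\sum_\pm\int_0^\infty\frac{e^{-t}\dd t}{|J'(s_\pm(t))|}=\frac2{n\kappa'(\theta)}\left[1+O\left(\sqrt{\frac Mn}+\frac{1+M+|\Delta|}x\right)\right].
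\end{equation*}

The function $\ell$ is concave on $[M,\infty)$ and vanishes on $(-\infty,M]$. So, on any event,
\begin{equation*}
W=\int_0^\infty e^{-t}[\ell(x+\Delta+t)-\ell(x+\Delta)]\dd t\le\int_0^\infty e^{-t}\ell(M+t)\dd t\le\frac{C(M+1)}{\sqrt n}.
\end{equation*}
By Lemma~\ref{lem:moments}, $\Delta$ has $L^p$ norms $O(n^{-1/2})$. It also has bounded exponential moments, since $|\Delta|\le C(1+X)$. Thus $\E[e^{-\Delta}]=1+O(n^{-1/2})$ and $\Pr(\Omega^c)=O(m^{-4})$. The Cauchy-Schwarz inequality gives $\E[e^{-\Delta}(M+1);\Omega^c]=O(m^{-2})$, so $\Omega^c$ contributes a relative error $O(m^{-3/2})$. Taking expectations and inserting the value of $c_n$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
The statement for $A_n^2$ follows from \eqref{eq:rep} and Lemma~\ref{lem:main} with $\Delta=0$.

For $\cA_n^2$, note that $n^{-1}\sum_k|Y_k-l_k|=\|F_Y-F_l\|_1\le X+O(n^{-1/2})$. Put $D=\big||s|-\theta\big|$. Proposition~\ref{prop:compare} and Lemma~\ref{lem:d} give, uniformly in $s$,
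\begin{equation}\label{eq:shift}
\cA(Y+s)=J(s)+\delta(\theta)+O(D+X+n^{-1/2}).
\end{equation}
Let $\tau=\min\{1,\max(|s|,\theta)\}$. By \eqref{eq:kappa} and Lemma~\ref{lem:orbit}(c),
\begin{equation*}
cn\tau D\le n|\kappa(s)-\kappa(\theta)|\le|J(s)-x|+M+2nX\tau.
\end{equation*}
We have $\tau\ge\min(1,D)$, and $\tau\ge cn^{-1/2}$ because $x\ge1$. Considering which of the three terms on the right is largest, and using $M/n\le X$, we obtain
\begin{equation*}
D\le C\left(n^{-1/2}|J(s)-x|+\sqrt{M/n}+X\right).
\end{equation*}
For large $n$, the error in \eqref{eq:shift} is therefore at most $\frac12|J(s)-x|+\frac12\Delta$, where $\Delta=C_1(X+\sqrt{(M+1)/n})$ for an absolute $C_1$. Consequently,
\begin{equation*}
\{s:J(s)>x+\Delta\}\subseteq\{s:\cA(Y+s)>x+\delta(\theta)\}\subseteq\{s:J(s)>x-\Delta\}.
\end{equation*}
The result follows from \eqref{eq:rep} and Lemma~\ref{lem:main}, applied to $\Delta$ and $-\Delta$.
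\end{proof}

\subsection{Proof of Corollary~\ref{cor}}\label{app:cor}
\begin{proof}
By passing to subsequences, we may assume that $x_n$ converges in $[0,\infty]$. If the limit is finite, both ratios tend to one by weak convergence. For $\cA_n^2$, weak convergence is Proposition~4.2 of Mackay et al. (2026), and it also follows from Proposition~\ref{prop:compare} and Lemma~\ref{lem:d}(a).

Suppose $x_n\to\infty$. For $A_n^2$, divide \eqref{eq:tail} by \eqref{eq:zol}. For $\cA_n^2$, choose $\theta_n>0$ with $n\kappa(\theta_n)+\delta(\theta_n)=x_n$. Then
\begin{equation*}
0\le\delta(\theta_n)\le C\theta_n\le C(\sqrt{x_n/n}+x_n/n)=o(x_n).
\end{equation*}
So $n\kappa(\theta_n)\sim x_n$ and $\theta_n\to\theta$, and the ratio is asymptotic to $R(\theta_n)e^{\delta(\theta_n)}$. The remaining claims follow from Lemma~\ref{lem:d}(c) and \eqref{eq:kappa}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:char}}\label{app:char}
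\begin{proof}
Corollary~\ref{cor} shows that (iii) implies (i). If (ii) fails, there are $a_j\to0$ and increasing $n_j$ such that the two log-probabilities at $n=n_j$ and $x=a_jn_j$ differ by at least one. So (i) implies (ii).

Assume (ii), and normalise $\psi$. We work in the real Hilbert space $L^2(\psi\dd u)$. Put $\xi_q(u)=\mathbf 1(q\le u)-u$, and let $\xi=\xi_Q$ for $Q\sim\mathrm U(0,1)$. Then $\E[\xi]=0$, $\E\|\xi\|^2<\infty$ and $T_n^2=n\|\bar\xi\|^2$, where $\bar\xi$ is the mean of independent copies $\xi^{(1)},\dots,\xi^{(n)}$. The limit $T^2$ is a sum of independent $\chi^2_1$ variables with summable coefficients, the largest being one. Hence $\log\Pr(T^2>x)\sim-x/2$, and (ii) becomes
\begin{equation}\label{eq:ld}
n^{-1}\log\Pr(\|\bar\xi\|>r)\to-r^2/2\qquad\text{for all small }r>0.
\end{equation}
Chebyshev's inequality, applied to the last $n-1$ summands, gives $\Pr(\|\bar\xi\|>r)\ge\frac12\Pr(\|\xi\|>2nr)$ for large $n$. So $\|\xi\|$ has a finite exponential moment. By dominated convergence, $\Lambda(v)=\log\E[e^{\langle v,\xi\rangle}]$ is then differentiable and weakly sequentially continuous on a ball about zero.

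We first show that
\begin{equation}\label{eq:sub}
\Lambda(v)\le\|v\|^2/2\qquad\text{for all small }v.
\end{equation}
Write $v=te$ with $\|e\|=1$ and $t>0$, and put $r=\partial_t\Lambda(te)$. This tends to zero with $t$, uniformly in $e$. We may assume $r>0$, as otherwise $\Lambda(v)=0$. By Cram\'er's theorem, $n^{-1}\log\Pr(\langle e,\bar\xi\rangle>r)\to\Lambda(v)-tr$. Comparison with \eqref{eq:ld} gives $\Lambda(v)\le tr-r^2/2\le t^2/2$.

Next we show that equality is attained on every small sphere. Fix a small $r$ and $\varepsilon\in(0,1)$, and let $\Pi$ be a finite-rank orthogonal projection. There is a finite set of vectors $v$ of norm $r$ such that $\max_v\langle v,f\rangle\ge(1-\varepsilon)r\|\Pi f\|$ for all $f$. If $\|\bar\xi\|>r$, then one of these vectors satisfies
\begin{equation*}
\frac1n\sum_{i=1}^n\left(\langle v,\xi^{(i)}\rangle+r\|\xi^{(i)}-\Pi\xi^{(i)}\|\right)\ge(1-\varepsilon)r^2.
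\end{equation*}
Markov's inequality and \eqref{eq:ld} therefore give
\begin{equation*}
-r^2/2\le-(1-\varepsilon)r^2+\sup_{\|v\|\le r}\log\E\left[e^{\langle v,\xi\rangle+r\|\xi-\Pi\xi\|}\right].
\end{equation*}
Let $\Pi$ increase to the identity and $\varepsilon\to0$. Since $\E[e^{r\|\xi\|}(e^{r\|\xi-\Pi\xi\|}-1)]\to0$, we obtain $\sup_{\|v\|\le r}\Lambda(v)\ge r^2/2$. By weak compactness the supremum is attained, at $v_r$ say. By \eqref{eq:sub}, $\|v_r\|=r$ and $v_r$ is a local maximum of $\Lambda(v)-\|v\|^2/2$. Hence $v_r=\nabla\Lambda(v_r)$.

Put $\phi(q)=\langle v_r,\xi_q\rangle-\Lambda(v_r)$ and $G(u)=\int_0^ue^\phi$. Then $G(1)=1$ and $\phi'=-\psi v_r$, and the last equation reads $v_r=G-u$. So \eqref{eq:bvp} holds, with $\phi\ne0$.

It remains to show that $\phi$ extends continuously to $[0,1]$ and tends to zero uniformly as $r\to0$. Since $|\phi(q)|\le r\|\xi_q\|+r^2/2$, we have $e^\phi\to1$ in $L^2(\mathrm du)$. Thus $|v_r(u)|\le o(1)\sqrt{\min(u,1-u)}$. Also,
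\begin{equation*}
\int_0^{1/2}\psi(u)\sqrt u\dd u=\int_0^{1/2}\frac1{2\sqrt q}\int_q^{1/2}\psi(u)\dd u\dd q\le2\int_0^{1/2}\frac{\|\xi_q\|^2}{\sqrt q}\dd q<\infty
\end{equation*}
by H\"older's inequality, and similarly at $u=1$. So the total variation of $\phi$ tends to zero. As $\int_0^1e^\phi=1$, the claim follows, and Theorem~\ref{thm:rigid} gives (iii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rigid}}\label{app:rigid}
\begin{proof}
We allow $\phi$ to be complex, and write $\beta=\im\phi$.

\medskip\noindent\textit{Step 1: local continuation.} For $\theta\in\mathbb C$, consider
\begin{equation}\label{eq:volterra}
\phi(u)=\theta-\int_0^u\psi(t)\int_0^t(e^{\phi(s)}-1)\dd s\dd t.
\end{equation}
Since $t\psi(t)$ is integrable near zero, the contraction principle gives a unique continuous solution near $u=0$, holomorphic in $\theta$. We continue it as far as possible by the differential equations in \eqref{eq:bvp}, and call it the \textit{left trajectory} $(G_\theta,\phi_\theta)$. Right trajectories are defined likewise, from $G(1)=1$ and a given value of $\phi(1)$. By uniqueness and complex conjugation, if $G$ and $e^\phi$ are both real at one point, which may be an endpoint, then they are real throughout.

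Let $\phi_*$ be a solution. The left and right trajectories with nearby data reach $u=1/2$, where the values of $(G,\phi)$ trace two holomorphic curves in $\mathbb C^2$. The tangent to the right curve is non-zero, since it is the value of a non-trivial solution of the linearised equations. That curve is therefore locally the zero set of a holomorphic function. Composing with the left curve gives a holomorphic function of $\theta$, whose zeros correspond one-to-one to the solutions near $\phi_*$. If $\phi_*$ is not isolated, this function vanishes identically. In that case $\phi_\theta$ is a solution for all $\theta$ near $\phi_*(0)$, and depends holomorphically on $\theta$ in the uniform norm.

\medskip\noindent\textit{Step 2: compactness.} Call a solution an \textit{arc} if
\begin{equation}\label{eq:arc}
\im G>0\ \text{ on }(0,1),\qquad-\pi<\beta(1)<0<\beta(0)<\pi.
\end{equation}
For an arc, $\beta'=-\psi\im G<0$. Since $\im G'$ is positive at $0$ and negative at $1$, the arcs form an open subset of the solutions.

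Fix $u_1\in(0,1)$. For an arc, let $\gamma=\arg(G(u_1)-1)\in(0,\pi)$ and $f=\im\{e^{-i\gamma}(G-1)\}$. Then $f(0)>0$, $f(u_1)=f(1)=0$ and $f'=|e^\phi|\sin(\beta-\gamma)$. As $\beta-\gamma$ decreases within $(-2\pi,\pi)$, the function $f$ increases, decreases and then increases, where some of these phases may be empty. The point $u_1$ lies beyond the first phase, so $f\le0$ on $[u_1,1]$. On that interval we thus have $\re(1-G)\le|\cot\gamma|\im G$, and so
\begin{equation*}
\re\phi'\le\psi\re(1-G)\le-|\cot\gamma|\,\beta'.
\end{equation*}
The reflection $(u,G,\phi)\mapsto(1-u,1-\overline G,\overline\phi)$ takes arcs to arcs for the reflected weight, and gives a corresponding bound on $[0,u_1]$. Integrating,
\begin{equation}\label{eq:apriori}
\max_{[0,1]}\re\phi\le\re\phi(u_1)+2\pi\,\frac{1+|G(u_1)|}{\im G(u_1)}.
\end{equation}
We deduce the following.
\begin{quote}
$(*)$ If, along a sequence of arcs, $\phi(u_1)$ converges and $G(u_1)$ converges to a non-real limit, then a subsequence converges uniformly to an arc.
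\end{quote}
Indeed, \eqref{eq:apriori} bounds $|e^\phi|$. The boundary conditions then give $|G-u|\le Cu(1-u)$, so $|\phi'|\le Cu(1-u)\psi$. By the Arzel\`a-Ascoli theorem, a subsequence converges to a solution satisfying \eqref{eq:arc} with weak inequalities. Equality anywhere would make $G$ and $e^\phi$ both real at some point, since an interior zero of $\im G$ is a minimum. By Step~1, $G(u_1)$ would then be real, which it is not.

\medskip\noindent\textit{Step 3: global continuation.} By hypothesis, Step~1 applies at $\phi_*=0$. The function $h=\partial_\theta G_\theta|_{\theta=0}$ lies in $C^1[0,1]$ and satisfies
\begin{equation*}
h''=-\psi h,\qquad h(0)=h(1)=0,\qquad h'(0)=1.
\end{equation*}
So $h$ is an eigenfunction of the positive kernel $\min(u,v)-uv$ on $L^2(\psi\dd u)$, with eigenvalue one. This is the largest eigenvalue, so $h>0$ on $(0,1)$, and $h'(1)<0$ by concavity. Since $\phi_{i\varepsilon}=i\varepsilon h'+O(\varepsilon^2)$ uniformly, $\phi_{i\varepsilon}$ is an arc for all small $\varepsilon>0$.

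Within the strip $0<\im\theta<\pi$, let $\Theta$ be the set of accumulation points of $\{\theta:\phi_\theta\text{ is an arc}\}$. It is non-empty and relatively closed. Let $\theta\in\Theta$. For small $u_1$, the value $G_\theta(u_1)\sim u_1e^\theta$ is non-real, so $(*)$ shows that $\phi_\theta$ is a non-isolated arc. By Step~1, all nearby values of $\theta$ give arcs. Thus $\Theta$ is open, and $\phi_\theta$ is an arc for every $\theta$ in the strip.

\medskip\noindent\textit{Step 4: boundary values.} Fix $u_1\in(0,1)$, and use $z=e^\theta$ as the parameter. Both $G_\theta(u_1)$ and $\phi_\theta(u_1)+i\pi$ are holomorphic maps of the upper half-plane into itself. By Fatou's theorem, such maps have finite vertical limits at almost every real $z$, and a bounded harmonic function is determined by its almost-everywhere limits (Duren, 1970). We compute these limits for $\beta(u_1)$.

A real trajectory with $e^\phi>0$ cannot blow up inside $(0,1)$. Indeed, moving to the right, $G$ increases, so $\phi'$ is locally bounded above. This bounds $G$, and hence $\phi$. The argument to the left is symmetric. By continuous dependence on the data, the limit of $\beta(u_1)$ is therefore $0$ at each $z>0$.

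For $z=-s<0$, take $\theta=\log s+i\pi$. By \eqref{eq:volterra}, $\chi=\phi_\theta-\theta$ is real and satisfies $\chi(u)=\int_0^u\psi(t)\int_0^t(se^{\chi(v)}+1)\dd v\dd t$. So $\chi$ increases with $s$. Hence there is an $s_1\in[0,\infty]$ such that the left trajectory reaches $u_1$ when $s<s_1$, whereas for $s>s_1$ we have $G_\theta(u)\to-\infty$ as $u$ increases to some $u_*\le u_1$. For $s<s_1$, the limit of $\beta(u_1)$ is $\pi$.

Now let $s>s_1$ be such that both vertical limits at $-s$ are finite. The arcs with $z=-s+i/j$ converge near $u_1$ to a trajectory $(G,\phi)$ with $\im G\ge0$. The value $G(u_1)$ is real, since otherwise $(*)$ would produce an arc with $\beta(0)=\pi$. So $\im G$ has a minimum at $u_1$, which makes $e^{\phi(u_1)}$ real. Thus $\beta(u_1)\in\{-\pi,0,\pi\}$, and we can exclude two of these values.
\begin{itemize}
\item If $\beta(u_1)=0$, the limiting trajectory extends over $(0,1)$ with $\beta=0$, and the arcs converge to it locally uniformly. But on $(0,u_*)$ they converge to the left trajectory, for which $\beta=\pi$.
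\item If $\beta(u_1)=\pi$, then for large $j$ the arcs have $\pi/2<\beta<\pi$ on $[0,u_1]$, so $\re G$ decreases there. Comparison with points just below $u_*$ shows that $\re G(u_1)$ tends to $-\infty$ along the arcs, whereas its limit is finite.
\end{itemize}
The boundary values of $\beta(u_1)$ are therefore $-\pi$, $\pi$ and $0$, almost everywhere on $(-\infty,-s_1)$, $(-s_1,0)$ and $(0,\infty)$ respectively. With $p(u_1)=1/(1+s_1)$, the imaginary part of $\log z-2\log\{1+p(u_1)(z-1)\}$ has the same boundary values. So this function differs from $\phi_\theta(u_1)$ by a constant, and letting $z\to1$ shows that the constant is zero.

\medskip\noindent\textit{Step 5: identification of the weight.} Write $b=z-1$. We have shown that
\begin{equation*}
\phi_\theta(u)=\theta-2\log(1+bp(u)),\qquad0<u<1.
\end{equation*}
In particular, $p$ is continuously differentiable on $(0,1)$ and $p(0+)=0$. The equation for $\phi'$ gives $G_\theta-u=(2p'/\psi)\,b/(1+bp)$. Dividing by $b$ and letting $b\to0$ shows that $2p'/\psi=h$. The equation $G_\theta'=e^{\phi_\theta}$ now becomes
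\begin{equation*}
bh'(1+bp)-b^2hp'=b(1-2p)-b^2p^2.
\end{equation*}
Comparing coefficients gives $h'=1-2p$ and $hp'=p(1-p)$. These imply that $p(1-p)/h$ has zero derivative, so $p'$ is a constant $c$. Then $p=cu$ and $h=u-cu^2$, and $h(1)=0$ forces $c=1$. Hence $\psi=2p'/h=2/(u(1-u))$.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}
Anderson, T. W., \& Darling, D. A. (1952). Asymptotic theory of certain ``goodness of fit'' criteria based on stochastic processes. \textit{Ann. Math. Statist.}, 23, 193--212.

Barndorff-Nielsen, O. E. (1986). Inference on full or partial parameters based on the standardized signed log likelihood ratio. \textit{Biometrika}, 73, 307--322.

Carter, A., \& Pollard, D. (2004). Tusn\'ady's inequality revisited. \textit{Ann. Statist.}, 32, 2731--2741.

\'Cmiel, B., Inglot, T., \& Ledwina, T. (2019). Intermediate efficiency of some weighted goodness-of-fit statistics. arXiv:1906.09143.

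Duren, P. L. (1970). \textit{Theory of $H^p$ Spaces}. Academic Press.

Fang, X., Liu, S.-H., \& Shao, Q.-M. (2021). Cram\'er-type moderate deviation for quadratic forms with a fast rate. arXiv:2111.00679.

Gesztesy, F., \& Simon, B. (1996). The xi function. \textit{Acta Math.}, 176, 49--71.

Grace, A. W., \& Wood, I. A. (2012). Approximating the tail of the Anderson-Darling distribution. \textit{Comput. Statist. Data Anal.}, 56, 4301--4311.

Groeneboom, P., \& Shorack, G. R. (1981). Large deviations of goodness of fit statistics and linear combinations of order statistics. \textit{Ann. Probab.}, 9, 971--987.

Inglot, T., \& Ledwina, T. (1993). Moderately large deviations and expansions of large deviations for some functionals of weighted empirical process. \textit{Ann. Probab.}, 21, 1691--1705.

Lewis, P. A. W. (1961). Distribution of the Anderson-Darling statistic. \textit{Ann. Math. Statist.}, 32, 1118--1124.

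Mackay, E., Richards, J., \& Jonathan, P. (2026). Diagnostic tools for extreme value regression models. arXiv:2606.02676.

Marsaglia, G., \& Marsaglia, J. (2004). Evaluating the Anderson-Darling distribution. \textit{J. Stat. Softw.}, 9(2).

Nikitin, Ya. (1995). \textit{Asymptotic Efficiency of Nonparametric Tests}. Cambridge University Press.

Onofri, E. (1982). On the positivity of the effective action in a theory of random surfaces. \textit{Comm. Math. Phys.}, 86, 321--326.

Rybicki, G. B. (1971). Exact statistical mechanics of a one-dimensional self-gravitating system. \textit{Astrophys. Space Sci.}, 14, 56--72.

Zolotarev, V. M. (1961). Concerning a certain probability problem. \textit{Theory Probab. Appl.}, 6, 201--204.

Zubkov, A. M., \& Serov, A. A. (2013). A complete proof of universal inequalities for the distribution function of the binomial law. \textit{Theory Probab. Appl.}, 57, 539--544.
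\par\endgroup

\end{document}
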